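\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline F}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfa}{\bm a}
\newcommand{\bfb}{\bm b}
\newcommand{\bfs}{\bm s}
\newcommand{\bft}{\bm t}
\newcommand{\bfu}{\bm u}
\newcommand{\bfv}{\bm v}
\newcommand{\eps}{\bm\varepsilon}

\title[Extremal syndrome planes of BCH codes]{The Syndrome Planes Attaining the Second Generalized Covering Radius of Long Binary Primitive BCH Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B15, 94B75, 11T71}
\keywords{generalized covering radius, BCH codes, deep cosets, Galois groups}

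\begin{document}

\begin{abstract}
Let $e\geq3$ and $2^m>2((2e-1)!!)^8$. In this range the binary primitive code $\bch(e,m)$ is known to have covering radius $2e-1$ and second generalized covering radius $3e-1$. We prove that a two-dimensional syndrome space needs $3e-1$ parity-check columns if and only if its three nonzero syndromes are deep, that is, have coset weight $2e-1$. For $e=3$ these spaces are the $555$ planes of Essayag and Zabokritskiy. For $e\geq4$ they are exactly the planes in $\bch(e-1,m)/\bch(e,m)$. For $e\geq4$ we also list all deep cosets. Their number is $(2^m-1)(2^{m-1}+1)$, independently of $e$.
\end{abstract}

\maketitle

\section{Introduction}

The covering radius of a binary linear code is the number of parity-check columns that one syndrome needs in the worst case. Elimelech, Firer, and Schwartz~\cite{EFS} extended it to several syndromes served by one set of columns. This paper identifies the worst cases for two syndromes of a long BCH code.

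\begin{definition}
The \emph{coset weight} $\ell(\bfs)$ of a syndrome $\bfs$ is the least number of columns with sum $\bfs$. Its maximum is the covering radius $R_1$, and $\bfs$ is \emph{deep} if $\ell(\bfs)=R_1$. A \emph{plane} is a two-dimensional binary space $W$ of syndromes, and $d_2(W)$ is the least number of columns whose span contains $W$. Its maximum is the second generalized covering radius $R_2$, and $W$ is \emph{extremal} if $d_2(W)=R_2$.
\end{definition}

Put $q\eqdef2^m$ and $F\eqdef\F_q$. The primitive $e$-error-correcting code $\bch(e,m)$ has the columns
\[
 h(x)=h_e(x)\eqdef(x,x^3,\ldots,x^{2e-1}),\qquad x\in F^*.
\]
Except in the closing remarks, we assume that
\begin{equation}\label{eq:range}
 e\geq3,\qquad q>2\bigl((2e-1)!!\bigr)^8 .
\end{equation}
For $e=3$ this means $m\geq33$, and for $e=4$ it means $m\geq55$. Every vector $\bfs=(s_1,s_3,\ldots,s_{2e-1})\in F^e$ is then a syndrome.

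Vl\u adu\c t and Skorobogatov~\cite{VS} proved that $R_1=2e-1$ for large $m$, and Cohen~\cite{Cohen} gave an explicit range. The deep syndromes for $e=3$ are described by Charpin, Helleseth, and Zinoviev~\cite{CHZ}. Yohananov and Schwartz~\cite{YS} proved $R_2\geq3e-1$. Equality is due to Essayag and Zabokritskiy~\cite{EZ} for $e=3$ and all $m\geq5$, to Belinsky and Zabokritskiy~\cite{BZ} for further families, and to Xiong, Yip, and Zullo~\cite{XYZ} throughout~\eqref{eq:range}.

The proof in~\cite{EZ} reduces the problem to the \emph{$555$ planes}, whose three nonzero syndromes are deep. The other planes are dismissed by constructions that may also spend eight columns, for instance on two leaders of weight four. Are the difficult planes of that proof exactly the extremal ones, and what replaces them when $e>3$? We have not found this question in the literature.

\begin{theorem}\label{thm:main}
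Assume~\eqref{eq:range}. A plane $W$ satisfies $d_2(W)=3e-1$ if and only if its three nonzero syndromes are deep. For $e\geq4$ this holds if and only if
\[
 W\subseteq\{0\}^{e-1}\times F,
\]
and so there are exactly $(q-1)(q-2)/6$ extremal planes.
\end{theorem}

The proof requires the deep syndromes themselves, which to our knowledge had not been determined for $e\geq4$. Following~\cite{BZ}, call $(0,\ldots,0,\kappa)$ with $\kappa\neq0$ a \emph{pure} syndrome. Call $h(\alpha)+h(\alpha^q)$ with $\alpha\in\F_{q^2}\setminus F$ a \emph{conjugate} syndrome.

\begin{theorem}\label{thm:deep}
Assume~\eqref{eq:range} and $e\geq4$. A syndrome is deep if and only if it is pure or conjugate. There are exactly $(q-1)(q+2)/2$ deep cosets.
\end{theorem}

Under the same assumptions, it follows that $\bch(e-1,m)$ contains every linear code of minimum distance at least $2e-1$ in which $\bch(e,m)$ is a subcode of index at least four.

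The bound $3e-1$ in~\cite{EZ,BZ,XYZ} comes from two representations of size $2e-1$ with $e-1$ common columns. Our task is to save a column whenever one of the three syndromes is not deep. We use one-parameter families of locator polynomials as in~\cite{Cohen}, simultaneous splitting covers and their sign characters as in~\cite{EZ,BZ}, and the idea from~\cite{XYZ} of selecting a component by a smooth point at infinity.

Section~\ref{sec:prelim} gives a normal form for syndromes. Section~\ref{sec:covers} saves the column outside a short list of exceptional planes, and Section~\ref{sec:exceptional} treats that list. Section~\ref{sec:proof} completes the proofs. Two local calculations are placed in the appendix.

\section{Preliminaries}\label{sec:prelim}

For a tuple $A$ over a field of characteristic two, let $h(A)$ be the sum of $h(x)$ over its entries. For a monic polynomial $P$, let $h(P)$ be the corresponding sum over its roots. Zero and repeated entries are allowed. We use the BCH bound in the following form, valid over any such field: if $h_j(A)=0$, then the number of nonzero values occurring an odd number of times in $A$ is zero or at least $2j+1$.

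If $\bfa,\bfb$ is a basis of $W$, then $d_2(W)$ is the least \emph{size} $|A|+|B|+|C|$ of a solution over $F$ of
\begin{equation}\label{eq:system}
 h(A)+h(C)=\bfa,\qquad h(B)+h(C)=\bfb .
\end{equation}
Here $h(A)+h(B)=\bfa+\bfb$, so a change of basis only permutes $A,B,C$. As in~\cite{EZ},
\begin{equation}\label{eq:triangle}
 \tfrac12\bigl(\ell(\bfa)+\ell(\bfb)+\ell(\bfa+\bfb)\bigr)\leq d_2(W)\leq\ell(\bfa)+\ell(\bfb).
\end{equation}

\subsection{The normal form}

Put $\eps\eqdef(0,\ldots,0,1)$ and $T_i\eqdef\{0\}^{e-i}\times F^i$. The \emph{tail length} of $\bft\in F^e$ is the least $\tau$ with $\bft\in T_\tau$. The next lemma is a reformulation of the shortest solution of Berlekamp's key equation~\cite{Berlekamp}.

\begin{lemma}[Normal form]\label{lem:normal}
Every syndrome is uniquely of the form $\bfs=h(E)+\bft$, where $E\subseteq\Fb^{\,*}$ is stable under $x\mapsto x^q$, the vector $\bft$ has tail length $\tau$, and the \emph{rank} $r\eqdef|E|+2\tau$ is at most $e$. If $\bft=0$ and $E\subseteq F$, then $\ell(\bfs)=r$. Otherwise $\ell(\bfs)\geq2e+1-r$.
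\end{lemma}

\begin{proof}
Two forms of $\bfs$ with $\tau\geq\tau'$ give $h_{e-\tau}(E\triangle E')=0$ and $|E\triangle E'|\leq2(e-\tau)$. Hence $E=E'$, which proves uniqueness. The sets $E$ correspond to monic squarefree polynomials prime to $x$, so the pairs $(E,\bft)$ are counted according to rank by
\[
 \frac{1-qz^2}{(1-qz)(1+z)}\cdot\frac{1-z^2}{1-qz^2}=\frac{1-z}{1-qz}.
\]
The coefficients of $1,z,\ldots,z^e$ add up to $q^e$, which proves existence.

If $\bfs=h(A)$ with $A\subseteq F^*$, then $h_{e-\tau}(A\triangle E)=0$. Thus either $A=E$ and $\bft=0$, or $|A|+|E|\geq2(e-\tau)+1$.
\end{proof}

A syndrome of rank at most two is therefore pure, conjugate, or of coset weight at most two. Pure and conjugate syndromes have coset weight at least $2e-1$.

\subsection{Completing polynomials}

Let $K$ be a field of characteristic two, and let $R\in K[x]$ be monic and separable of degree $n\geq1$. Define $Q_R\in K[x]$, of degree less than $n$, by
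\[
 \frac{Q_R}{R}\eqdef\sum_{R(\alpha)=0}\frac1{R'(\alpha)^2(x+\alpha)}.
\]
The derivative of this sum is the square of the partial fraction expansion of $1/R$. Hence $(Q_R/R)'=R^{-2}$ and $(Q_RR)'=1$.

\begin{lemma}[All completions of a tail]\label{lem:completion}
Let $\bft\in K^e$ have tail length $\tau\geq1$ and first nonzero coordinate $\kappa$, and suppose that $k\eqdef e+2-2\tau-n\geq0$. The monic polynomials $\Lambda$ of degree $e+k$ with $h(\Lambda)=h(R)+\bft$ are exactly
\[
 \Lambda=U(x^2)R+\kappa Q_R,
\]
where $U$ is monic of degree $\tau-1+k$, its $k$ lowest coefficients are arbitrary, and its other coefficients are determined by $R$ and $\bft$. Each $\Lambda$ is separable and prime to $R$.
\end{lemma}

\begin{proof}
Put $d\eqdef e+1-\tau$, so that $G\eqdef\Lambda R$ has degree $2d$. The power sums $p_i$ of its roots satisfy
\begin{equation}\label{eq:log}
 G'/G=\sum_{i\geq1}p_ix^{-i-1},\qquad p_{2i}=p_i^2 .
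\end{equation}
Thus $h(G)$ agrees with $\bft$ in its first $d$ coordinates if and only if $G'=\kappa$. This makes $G$ separable, and it says that $(\Lambda+\kappa Q_R)/R$ has derivative zero. Such a function lies in $K(x^2)$ and has no simple poles, so it is a polynomial $U(x^2)$.

Let $U_1,U_2,\ldots$ be the coefficients of $U$ after the leading one. By~\eqref{eq:log}, coordinate $d+i$ of $h(G)$ is the coefficient of $x^{-2d-2i}$ in $\kappa/G$. It equals $\kappa U_i$ plus a polynomial in $U_1,\ldots,U_{i-1}$. The remaining $\tau-1$ conditions therefore determine $U_1,\ldots,U_{\tau-1}$ and nothing else.
\end{proof}

Call $\bfs\in\Fb^{\,e}$ \emph{ordinary} if
\[
 \bfs=h(P)+\kappa\eps,\qquad P\text{ monic and separable of degree }e-1,\qquad\kappa\neq0.
\]
Let $\nu(\bfs)$ be the least length of a tuple $D$ over $\Fb$ for which $\bfs+h(D)$ is ordinary.

\begin{lemma}[Distance to the ordinary syndromes]\label{lem:nu}
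In the notation of Lemma~\ref{lem:normal},
\[
 \nu(\bfs)\leq\max\{e-r,1\}\quad\text{if }\tau\leq1,\qquad
 \nu(\bfs)\leq e+2-r\quad\text{if }\tau\geq2.
\]
Moreover, for $\bfa,\bfb\in F^e$ there is a tuple $D$ over $F$, of length $\max\{\nu(\bfa),\nu(\bfb)\}$, such that both $\bfa+h(D)$ and $\bfb+h(D)$ are ordinary. An ordinary syndrome in $F^e$ has $P\in F[x]$ and $\kappa\in F$.
\end{lemma}

\begin{proof}
If $\tau\geq1$, adjoin to $E$ the element $0$ and $e-r$ new nonzero elements. The resulting set has a polynomial $R$ of degree $e+1-2\tau$. For $\tau=1$, the vector $h(R)+\bft$ is ordinary. For $\tau\geq2$, Lemma~\ref{lem:completion} gives a separable $\Lambda$ of degree $e+1$ with $h(\Lambda)=h(R)+\bft+\eps$. Adding the columns of two roots of $\Lambda$ makes $h(R)+\bft$ ordinary.

If $\tau=0$, enlarge $E$ to an $e$-element set, using $0$ first, and let $R$ be its polynomial. This costs $\max\{e-r-1,0\}$ nonzero elements. Lemma~\ref{lem:completion} gives a separable $\Lambda$ of degree $e$ with $h(\Lambda)=h(R)+\eps$. Adding the column of one root of $\Lambda$ makes $h(R)$ ordinary.

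For the remaining assertions, write $P=x^{e-1}+c_1x^{e-2}+\cdots+c_{e-1}$ and $s_{2i}=s_i^2$. Newton's identities turn $h_{e-1}(P)=(s_1,\ldots,s_{2e-3})$ into a square linear system for the $c_i$. By Peterson's formula~\cite{Peterson}, its determinant $\Theta(\bfs)$ equals $\prod_{i<j}(x_i+x_j)$, taken over the roots of any solution. So a separable solution exists exactly when $\Theta(\bfs)\neq0$, and it is then given by Cramer's rule. Also $\kappa=s_{2e-1}+\sum_ic_is_{2e-1-i}$, so $\Theta\kappa$ is a polynomial in $\bfs$.

Consequently $\bfs$ is ordinary exactly when $\Delta\eqdef\Theta\cdot(\Theta\kappa)$ does not vanish at $\bfs$. If $s_i$ has weight $i$, then $\Delta$ has weight $e^2-e+1$. For tuples $D$ of the stated length, $\Delta(\bfa+h(D))\,\Delta(\bfb+h(D))$ is a nonzero polynomial of degree less than $2e^2<q$. It cannot vanish at every tuple over $F$.
\end{proof}

\subsection{From regular solutions to columns}

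An extension $K$ of $F$ is \emph{regular} if $F$ is algebraically closed in $K$. A \emph{regular solution} of~\eqref{eq:system} is a solution over a regular extension at which the Jacobian has rank $2e$. The vectors $h'(x)=(1,x^2,\ldots,x^{2e-2})$ form Vandermonde matrices. Hence the rank condition holds if one of $A,B,C$ has $e$ distinct entries and the other two together also have $e$ distinct entries.

\begin{lemma}[Rational points]\label{lem:points}
If~\eqref{eq:system} has a regular solution of size at most $3e$, then it has a solution over $F$ with the same $|A|,|B|,|C|$. The same holds for a single system $h(A)=\bfs$, with Jacobian rank $e$.
\end{lemma}

\begin{proof}
We follow~\cite{XYZ}. The Zariski closure of the solution over $F$ is geometrically irreducible and meets the smooth locus of the system. It therefore lies in a unique geometric component. That component is Frobenius-stable, and so is defined over $F$. It has dimension $j\leq2e$ and, by B\'ezout's inequality, degree $\delta\leq((2e-1)!!)^2$. An absolutely irreducible affine $F$-variety of dimension $j$ and degree $\delta$ has an $F$-point when $q>\max\{2(j+1)\delta^2,2\delta^4\}$ \cite[Corollary~7.4]{CM}. This inequality follows from~\eqref{eq:range}.
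\end{proof}

\section{Splitting covers and the structural reduction}\label{sec:covers}

Let $\bfs=h(P)+\kappa\eps\in F^e$ be ordinary. By Lemma~\ref{lem:completion}, its representations of size $e+1$ are the root sets of
\[
 \Lambda_\lambda\eqdef P\cdot(\phi+\lambda),\qquad\phi\eqdef x^2+\kappa Q_P/P.
\]
Prescribing an indeterminate root $y$ leaves the polynomial
\[
 f_{\bfs}\eqdef\Lambda_{\phi(y)}/(x+y)\in F(y)[x].
\]
It is separable of degree $e$, and $h(f_{\bfs})=\bfs+h(y)$.

\begin{proposition}[The cover of one ordinary syndrome]\label{prop:one}
The Galois group of $\Lambda_\lambda$ over $\Fb(\lambda)$ is $S_{e+1}$, and that of $f_{\bfs}$ over $\Fb(y)$ is $S_e$. The splitting field of $f_{\bfs}$ ramifies exactly at the roots of $P$, with inertia generated by a transposition. Its Frobenius element at $y=\infty$ has the same sign as the Frobenius permutation of the roots of $P$.
\end{proposition}

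\begin{proof}
The first group is transitive because $\phi$ has degree $e+1$. All $\Lambda_\lambda$ are separable, so only $\lambda=\infty$ can ramify. The function $\phi$ has simple poles at the roots of $P$ and a double pole at infinity. Hence, over $F((1/\lambda))$, we have $\Lambda_\lambda=P^*g$, where $P^*$ reduces to $P$ and $g$ is a ramified quadratic. Inertia is thus generated by a transposition. The inertia groups generate the geometric group, since $\mathbb P^1$ has no nontrivial unramified geometric cover. A transitive group generated by transpositions is the full symmetric group.

The group of $f_{\bfs}$ is the stabilizer of the root $y$, and its inertia groups are obtained by intersection. The transposition survives when $y$ is a root of $P^*$, that is, at $P(y)=0$. It does not survive when $y$ is a root of $g$, that is, at $y=\infty$. There $f_{\bfs}$ is $P^*$ times a linear factor over $F((1/y))$, which gives the last assertion.
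\end{proof}

\begin{proposition}[One common column]\label{prop:two}
If $\bfa,\bfb\in F^e$ are ordinary, then~\eqref{eq:system} has a regular solution with $|A|=|B|=e$ and $|C|=1$.
\end{proposition}

\begin{proof}
Take $C=(y)$, and let $A$ and $B$ list the roots of $f_{\bfa}$ and $f_{\bfb}$. Let $G\trianglelefteq\Gamma\leq S_e\times S_e$ be the groups of their joint splitting field over $\Fb(y)$ and over $F(y)$. We must show that $G=\Gamma$. Both projections of $G$ are surjective, so $G_0\eqdef\{g:(g,1)\in G\}$ is normal in $S_e$.

If $P_{\bfa}\neq P_{\bfb}$, some root of $P_{\bfa}$ is not a root of $P_{\bfb}$. Inertia there puts a transposition in $G_0$, and hence $G=S_e\times S_e$.

If $P_{\bfa}=P_{\bfb}$, then $\Gamma$ is generated by $G$ and a Frobenius element $\Phi$ at infinity, whose two components have equal signs. If $G_0=A_e$, then $G$ has index two. It is then the group of pairs with equal signs, and contains $\Phi$. Otherwise $S_e/G_0$ is trivial, $S_3$, or $S_e$, and so has trivial center. Choose $(\gamma,1)$ in the coset $\Phi G$. Its commutators with $G$ lie in $G$, so $\gamma$ is central modulo $G_0$. Therefore $\gamma\in G_0$, and again $\Phi\in G$.
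\end{proof}

\begin{corollary}\label{cor:bounds}
For every syndrome $\bfs$ and every basis $\bfa,\bfb$ of a plane $W$,
\[
 \ell(\bfs)\leq e+1+\nu(\bfs),\qquad d_2(W)\leq2e+1+\max\{\nu(\bfa),\nu(\bfb)\}.
\]
\end{corollary}

\begin{proof}
Add the columns $D$ of Lemma~\ref{lem:nu}. Then apply Lemma~\ref{lem:points}, either to the roots of $\Lambda_\lambda$ or to the solution of Proposition~\ref{prop:two}.
\end{proof}

Every syndrome of rank at least two has $\nu\leq e-2$. With Lemma~\ref{lem:normal} and~\eqref{eq:triangle}, this recovers the known values $R_1=2e-1$ and $R_2=3e-1$. In particular, pure and conjugate syndromes are deep.

\begin{lemma}[Structural reduction]\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item In an extremal plane, every nonzero syndrome has $\ell\geq3$, and at most one has $\nu\leq e-3$.
\item If $e\geq4$, a syndrome with $\ell\geq3$ and $\nu>e-3$ is conjugate or lies in $T_2$.
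\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero syndrome with $\ell\leq2$ gives $d_2\leq2e+1\leq3e-2$ by~\eqref{eq:triangle}. Two with $\nu\leq e-3$ give $d_2\leq3e-2$ by Corollary~\ref{cor:bounds}. For (2), Lemma~\ref{lem:nu} leaves only $r\leq2$ and $(r,\tau)=(4,2)$. In the latter case $E$ is empty.
\end{proof}

\section{The exceptional planes}\label{sec:exceptional}

\subsection{Planes in the last two coordinates}

Here we let all common locators tend to infinity, so that only two quadratic extensions remain to be compared.

\begin{proposition}\label{prop:tail}
Let $e\geq4$, and let $\bfa,\bfb$ be distinct elements of $T_2\setminus T_1$. Then~\eqref{eq:system} has a regular solution with $|A|=|B|=e$ and $|C|=e-2$.
\end{proposition}

\begin{proof}
Put $n\eqdef e-2$, take indeterminates $w_1,\ldots,w_n$, and let
\[
 K\eqdef F(w_1,\ldots,w_n),\qquad R\eqdef\prod_i(x+w_i),\qquad\sigma\eqdef\sum_iw_i .
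\]
For $\bfs=(0,\ldots,0,\kappa,\kappa\eta^2)$ with $\kappa\neq0$, define over $K[[z]]$
\[
 g_{\bfs}\eqdef(x+x_0)^2R+\varpi Q_R,\qquad x_0\eqdef\sigma+\eta z,\qquad\varpi\eqdef\kappa z^{2n+1}.
\]
Then $(g_{\bfs}R)'=\varpi$ and $g_{\bfs}R=x^{2e-2}(1+\eta^2z^2x^{-2}+O(x^{-3}))$. Thus $g_{\bfs}$ is separable, and~\eqref{eq:log} gives
\[
 h(g_{\bfs})+h(R)=(0,\ldots,0,\kappa z^{2e-3},\kappa\eta^2z^{2e-1}).
\]
Dividing the roots of $g_{\bfa},g_{\bfb},R$ by $z$ therefore gives a solution $A,B,C$ with full Jacobian rank. It remains to show that their splitting field over $K((z))$ is regular over $F$.

Since $n\geq2$, we have $R(\sigma)\neq0$. By Hensel's lemma, $g_{\bfs}$ is a product of $n$ linear factors and one quadratic. With $\xi\eqdef x+x_0$ and $\psi\eqdef Q_R/R$, comparison of first-order terms shows that the quadratic is
\[
 \xi^2+\varpi\psi'(x_0)\xi+\varpi\psi(x_0)\pmod{\varpi^2}.
\]
As $\psi'=R^{-2}$, its Artin--Schreier class is
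\begin{equation}\label{eq:beta}
 \beta_{\bfs}=\frac{H(\sigma+\eta z)}{\kappa z^{2n+1}}+O(1),\qquad H\eqdef R^4\psi .
\end{equation}
Call $\bfs$ \emph{degenerate} if $n=3$ and $\eta=0$. By Lemma~\ref{lem:local-tail}, in that case $\sigma$ is a root of $g_{\bfs}$, which then splits over $K((z))$. By the same lemma, the nondegenerate syndromes have distinct nontrivial classes over $\overline K((z))$. So the splitting field of $g_{\bfa}g_{\bfb}$ has the same degree over $K((z))$ as over $\overline K((z))$. It therefore contains no proper finite extension of $F$.
\end{proof}

\subsection{The patterns $355$ and $455$ for three errors}\label{sec:three}

Let $e=3$. We first recall some facts from~\cite{CHZ,EZ} in our notation. If $s_1\neq0$, then $\bfs=h(P)+\kappa\eps$ for a separable quadratic $P$, where
\[
 s_1\kappa=M(\bfs)\eqdef s_3^2+s_1^3s_3+s_1s_5+s_1^6 .
\]
Such a syndrome is ordinary, conjugate, or of coset weight at most two. Ordinary syndromes have $\ell\leq4$. Translating a zero-sum quadruple does not change its syndrome, so $s_1=0$ excludes $\ell(\bfs)=4$. Hence every syndrome of coset weight four is ordinary, and every deep syndrome is conjugate or has $s_1=0$.

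\begin{proposition}\label{prop:three}
Let $e=3$. If $\bfa,\bfb$ are deep and $\bfu\eqdef\bfa+\bfb$ has coset weight three or four, then~\eqref{eq:system} has a regular solution of size seven.
\end{proposition}

\begin{proof}
Suppose that $\bfu=h(E)$ with $E\subseteq F^*$ and $|E|=3$. We claim that $\bfa+h(x)$ is ordinary for some $x\in E$. If $\bfa$ is conjugate, any $x\neq a_1$ will do, because the sum has rank three and nonzero first coordinate. If $a_1=0$, then
\[
 M(\bfa+h(x))=a_3x^3+a_5x+a_3^2 .
\]
If this vanished on $E$, then $a_3\neq0$ and $E$ would be the root set of $x^3+(a_5/a_3)x+a_3$. Newton's identities would give $h(E)=\bfa$, which is impossible. This proves the claim. Take $A=(x)$ and $B=E\setminus\{x\}$, and let $C$ list the four roots of $\Lambda_\lambda$ for $\bfa+h(x)$. This solution is regular by Proposition~\ref{prop:one}.

Now let $\ell(\bfu)=4$. By Lemma~\ref{lem:completion} and Proposition~\ref{prop:one}, the affine curve
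\[
 X\colon\quad h(x_1,x_2,x_3,x_4)=\bfu
\]
is smooth and geometrically irreducible, and its four coordinates are distinct; compare~\cite{GV}. Over $F(X)$ put
\[
 A\eqdef(x_1,x_2),\quad B\eqdef(x_3,x_4),\quad\bfv\eqdef\bfa+h(A),\quad\theta\eqdef v_3+v_1^3,\quad N\eqdef v_5+v_1^5 .
\]
Lemma~\ref{lem:local-three} gives $\theta\neq0$. The cubic $\zeta^3+(N/\theta)\zeta+\theta$ has distinct roots $\zeta_i$, with syndrome $(0,\theta,N)$. Translating $(0,\zeta_1,\zeta_2,\zeta_3)$ by $v_1$ shows that $C\eqdef(\zeta_i+v_1)_i$ has $h(C)=\bfv$. Thus $A,B,C$ solve~\eqref{eq:system} with full Jacobian rank.

The quadratic resolvent of the cubic has class $1+N^3/\theta^5$; see \cite[Appendix~A]{EZ}. By Lemma~\ref{lem:local-three}, the geometric Galois group contains a transposition. It is therefore its own normalizer in $S_3$ and equals the arithmetic group. So the solution is regular.
\end{proof}

\subsection{Planes containing a conjugate syndrome}

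Two locators that tend to infinity together can imitate a pure syndrome. Put
\[
 \rho(\lambda,z)\eqdef h(z^{-1})+h(z^{-1}+\lambda z^{2e-2}).
\]
Its coordinate of odd exponent $j$ is $z^{-j}\bigl((1+\lambda z^{2e-1})^j+1\bigr)$. Hence $\rho$ is polynomial in $\lambda$ and $z$, and $\rho(\lambda,0)=\lambda\eps$.

\begin{lemma}[Adding one coordinate]\label{lem:lift}
Suppose that the system for $e-1$ errors, obtained by deleting the last coordinates of $\bfa$ and $\bfb$, has a regular solution of size $n$. Then~\eqref{eq:system} has a regular solution of size $n+3$.
\end{lemma}

\begin{proof}
Let the given solution lie over $K$, and consider
\[
 h(A)+h(C)+\rho(\lambda,z)=\bfa,\qquad h(B)+h(C)+\rho(\mu,z)=\bfb .
\]
At $z=0$, suitable $\lambda,\mu\in K$ correct the last coordinates, and the Jacobian in $A,B,C,\lambda,\mu$ has rank $2e$. Hensel's lemma lifts this solution to the regular extension $K((z))$. Append $z^{-1}+\lambda z^{2e-2}$ to $A$, append $z^{-1}+\mu z^{2e-2}$ to $B$, and append $z^{-1}$ to $C$. The rank is still $2e$ by the chain rule.
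\end{proof}

\begin{proposition}\label{prop:conjugate}
Let $\bfa$ be conjugate. Then~\eqref{eq:system} has a regular solution of size $3e-2$ in each of the following cases:
\begin{enumerate}
\item $\bfb$ is conjugate and $\bfb\neq\bfa$;
\item $\bfb$ is pure;
\item $e\geq4$ and $\bfb\in T_2\setminus T_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\bfa=h(\alpha,\alpha^q)$ and $\bfu\eqdef\bfa+\bfb$. Note that the bound on $q$ in~\eqref{eq:range} persists when $e$ decreases.

(1) By Lemma~\ref{lem:lift} we may assume that $e=3$. Let $\bfb=h(\gamma,\gamma^q)$. By the BCH bound, $\bfu$ is not the syndrome of a pair over $\Fb$. Hence $\ell(\bfu)\geq3$, and $\bfu$ is ordinary if $u_1\neq0$. If $u_1=0$, translation by $\alpha$ moves $(\alpha,\alpha^q,\gamma,\gamma^q)$ into $F$. In both cases $\ell(\bfu)\leq4$, and Proposition~\ref{prop:three} applies.

(2) Write $\bfb=\kappa\eps$. For $e=3$, the syndrome $\bfu$ is ordinary, and the BCH bound on its first two coordinates gives $\ell(\bfu)\geq3$. Proposition~\ref{prop:three} applies again. Let $e\geq4$, and let $X$ be the variety
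\[
 h(A)+h(B)=\bfu,\qquad|A|=|B|=e-1 .
\]
We first show that $X$ is geometrically irreducible. Apply Lemma~\ref{lem:completion} with $R=(x+\alpha)(x+\alpha^q)$ and $k=e-2\geq2$. It exhibits $X$ as the \'etale cover of $\mathbb A^k$ that orders the roots of $\Lambda=U(x^2)R+\kappa Q_R$. For distinct $x_1,x_2\notin\{\alpha,\alpha^q\}$, the equations $\Lambda(x_1)=\Lambda(x_2)=0$ are independent affine-linear conditions on $U$. The variety of triples $(\Lambda,x_1,x_2)$ is therefore irreducible, and the geometric monodromy group is doubly transitive.

Fix $D\subseteq F^*$ with $|D|=e-4$. The syndrome
\[
 \bfs\eqdef\bfu+h(D)=h(0,\alpha,\alpha^q,D)+\kappa\eps
\]
is ordinary. Multiplying its polynomials $\Lambda_\lambda$ by $x\prod_{c\in D}(x+c)$ gives a line in $\mathbb A^k$. By Proposition~\ref{prop:one}, the monodromy along this line contains a transposition. The whole group is thus $S_{2e-2}$, and $X$ is geometrically irreducible.

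On the open set $X^\circ$ where $B$ has no zero entry, put
\[
 R_B\eqdef x\prod_{c\in B}(x+c),\qquad f\eqdef R_B+\kappa Q_{R_B}.
\]
By Lemma~\ref{lem:completion}, $f$ is everywhere separable of degree $e$, and $h(f)=h(B)+\bfb$. Its roots $C$ complete a solution of size $3e-2$ with full Jacobian rank. This solution is regular if $f$ has group $S_e$ over $\Fb(X)$. As the cover is \'etale, it suffices to find a point of $X^\circ$, over some extension of $\Fb$, at which the group is $S_e$.

The equation
\[
 h(D)+h(y)+\rho(\lambda,z)+h(B)=\bfu
\]
holds at $z=0$ for $\lambda=\kappa$ and $B=(\alpha,\alpha^q,D,y)$. Its Jacobian in $B,\lambda$ is invertible there, so this solution lifts to $\Fb(y)[[z]]$. With $A=(D,y,z^{-1},z^{-1}+\lambda z^{2e-2})$ we obtain a point of $X^\circ$ over $\Fb(y)((z))$. At this point $f$ has integral coefficients. Its reduction is separable of degree $e$ with syndrome $\bfs+h(y)$, so it equals $f_{\bfs}$ by the BCH bound. The reduction has group $S_e$ by Proposition~\ref{prop:one}, and hence so does $f$.

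(3) Deleting the last coordinate gives case (2) for $e-1$ errors. Apply Lemma~\ref{lem:lift}.
\end{proof}

\section{Proof of the main theorems and outlook}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
A deep syndrome has $\nu>e-3$ by Corollary~\ref{cor:bounds}. By Lemma~\ref{lem:reduction} it is conjugate or lies in $T_2$. Proposition~\ref{prop:tail} and Lemma~\ref{lem:points} give $\ell\leq2e-2$ on $T_2\setminus T_1$, so it is conjugate or pure. The converse was noted in Section~\ref{sec:covers}. By uniqueness of the normal form, the number of these syndromes is $(q^2-q)/2+(q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all three nonzero syndromes are deep, then~\eqref{eq:triangle} gives $d_2(W)\geq\lceil3(2e-1)/2\rceil=3e-1$. This applies in particular to every plane in $T_1$. Conversely, let $W$ be extremal.

If $e=3$, its two smallest nonzero coset weights add up to at least eight. They are not both four, by Lemma~\ref{lem:reduction}(1), because a syndrome of coset weight four has $\nu=0$. The three weights are therefore $355$, $455$, or $555$. Proposition~\ref{prop:three} and Lemma~\ref{lem:points} exclude the first two patterns.

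If $e\geq4$, Lemma~\ref{lem:reduction} gives a basis of $W$ in which each element is conjugate or lies in $T_2$. By Proposition~\ref{prop:conjugate} and Lemma~\ref{lem:points}, neither is conjugate. Thus $W\subseteq T_2$. If $W\not\subseteq T_1$, then $W$ has a basis in $T_2\setminus T_1$, and Proposition~\ref{prop:tail} gives $d_2(W)\leq3e-2$. Hence $W\subseteq T_1$. The space $T_1$ contains $(q-1)(q-2)/6$ planes.
\end{proof}

The hypothesis $e\geq3$ cannot be dropped. For $e=2$ and large $q$, one has $R_2=5$~\cite{YS}, and a syndrome with $s_1\neq0$ is deep exactly when $1+s_3/s_1^3$ has absolute trace one. Fix distinct $x,y\in F^*$. For all but boundedly many $a_1$, the four elements $(a_1+c)^{-3}$ with $c\in\{0,x,y,x+y\}$ are independent over $\F_2$. We can then choose $a_3$ so that
\[
 \bfa,\qquad\bfa+h(x),\qquad\bfa+h(y),\qquad\bfb\eqdef\bfa+h(x,y)
\]
are all deep. A solution of~\eqref{eq:system} of size four would have $|A|=|B|=1$ and $|C|=2$, with $h(C)$ equal to one of the two middle syndromes. That is impossible, so the plane is extremal although $\ell(\bfa+\bfb)=2$.

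We have not optimized the range~\eqref{eq:range}, which comes from the degree estimate in Lemma~\ref{lem:points}. The extremal planes for smaller fields, including $e=3$ with $5\leq m\leq32$, are not determined here.

\appendix

\section{Ramification details for the exceptional planes}

Artin--Schreier classes are taken modulo elements of the form $g^2+g$. Over $\Omega((z))$, with $\Omega$ algebraically closed, a term $cz^{-2i}$ may be replaced by $\sqrt c\,z^{-i}$. Each class thus has a unique \emph{reduced polar part}, in which only odd exponents occur. The class is trivial exactly when this part is zero.

\begin{lemma}[Classes for the last two coordinates]\label{lem:local-tail}
In the notation of Proposition~\ref{prop:tail}, $Q_R(\sigma)=0$ when $n=3$. The classes~\eqref{eq:beta} of the nondegenerate syndromes are nontrivial and pairwise distinct over $\overline K((z))$.
\end{lemma}

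\begin{proof}
Write $H(\sigma+\zeta)=\sum_iH_i\zeta^i$, and first let $n\neq3$. The derivation $\partial\eqdef\partial/\partial w_1+\partial/\partial w_2$ kills $\sigma$ and all squares. Hence
\[
 \partial H=(R^2\gamma)^2,\qquad\gamma\eqdef\frac1{R'(w_1)(x+w_1)}+\frac1{R'(w_2)(x+w_2)}.
\]
It follows that $\partial H_0=R(\sigma)^4\gamma(\sigma)^2$ and $\partial H_2=R(\sigma)^4\gamma'(\sigma)^2$. If one of these vanished, then
\[
 R'(w_1)(\sigma+w_1)^j=R'(w_2)(\sigma+w_2)^j
\]
for $j=1$ or $j=2$. This is impossible, because for $n\neq3$ the linear form $\sigma+w_1$ does not divide the right-hand side. So $H_0H_2\neq0$.

Each $\beta_{\bfs}$ therefore has a pole of odd order $2n+1$, and its leading coefficient determines $\kappa$. For two syndromes with the same $\kappa$ and with $\eta_1\neq\eta_2$, the sum of the classes is
\[
 \kappa^{-1}\bigl(H_1(\eta_1+\eta_2)z^{-2n}+H_2(\eta_1+\eta_2)^2z^{-(2n-1)}+\cdots\bigr).
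\]
Its reduced pole order is $2n-1$, since $n<2n-1$.

Now let $n=3$. Then $R(\sigma+\zeta)=\zeta^3+u\zeta+v$, with $u,v$ algebraically independent. The conditions $(Q_RR)'=1$ and $\deg Q_R<3$ determine $Q_R$, and they give $Q_R(\sigma+\zeta)=\zeta/v$. In particular $Q_R(\sigma)=0$, and
\[
 H(\sigma+\zeta)=v^2\zeta+uv\zeta^2+u^2\zeta^3+(v+u^3/v)\zeta^4+\cdots .
\]
The coefficients of $z^{-5}$ and $z^{-3}$ in the reduced polar part of $\beta_{\bfs}$ are
\[
 uv\,\frac{\eta^2}{\kappa}\qquad\text{and}\qquad
 v\Bigl(\sqrt{\frac\eta\kappa}+\frac{\eta^4}{\kappa}\Bigr)+\frac{u^3}{v}\,\frac{\eta^4}{\kappa}.
\]
They determine $\eta^2/\kappa$ and $\eta^4/\kappa$. When $\eta\neq0$, these two elements are nonzero and determine $\bfs$.
\end{proof}

\begin{lemma}[The resolvent of a $455$ plane]\label{lem:local-three}
In the case $\ell(\bfu)=4$ of Proposition~\ref{prop:three}, the function $\theta$ is nonzero, and the class of $N^3/\theta^5$ over $\Fb(X)$ is nontrivial.
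\end{lemma}

\begin{proof}
Scale all locators so that $u_1=1$. One of $a_1,b_1$ is nonzero. Since also $\bfv=\bfb+h(B)$, we may assume by symmetry that $\bfa=h(\alpha,\alpha^q)$ is conjugate. Write $\theta_{\bfs}\eqdef s_3+s_1^3$ and $N_{\bfs}\eqdef s_5+s_1^5$, and note that $\theta_{\bfs}\neq0$ for conjugate $\bfs$. Put
\[
 p\eqdef x_1+x_2,\quad\tilde p\eqdef p+1=x_3+x_4,\quad\pi\eqdef p\tilde p,\quad Y\eqdef px_1x_2,\quad\tilde Y\eqdef\tilde px_3x_4 .
\]
Where $\pi\neq0$, the remaining two equations of $X$ read
\[
 \theta_{\bfu}=Y+\tilde Y+\pi,\qquad
 N_{\bfu}=p^2Y+\frac{Y^2}{p}+\tilde p^2\tilde Y+\frac{\tilde Y^2}{\tilde p}+\pi+\pi^2 .
\]
Eliminating $\tilde Y$ gives
\[
 Y^2+\pi Y=\theta_{\bfu}p\tilde p^3+\theta_{\bfu}^2p+N_{\bfu}\pi .
\]
Now $\theta=Y+a_1p^2+a_1^2p+\theta_{\bfa}$, so this equation becomes
\begin{equation}\label{eq:Z}
 \theta^2+\pi\theta=Z(p)\eqdef\delta(p^4+p^3)+\delta^2p^2+c\pi+\theta_{\bfa}^2,
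\end{equation}
where
\[
 \delta\eqdef a_1^2+a_1+\theta_{\bfu}=\theta_{\bfa}+\theta_{\bfb},\qquad
 c\eqdef\theta_{\bfa}+\theta_{\bfu}+\theta_{\bfu}^2+N_{\bfu}.
\]
We have $Z(0)=\theta_{\bfa}^2\neq0$ and $Z(1)=\theta_{\bfb}^2$. In particular $\theta\neq0$.

Conversely, a solution of~\eqref{eq:Z} with $\pi\neq0$ gives points of $X$ through the quadratics
\begin{equation}\label{eq:quadratics}
 x^2+px+Y/p,\qquad x^2+\tilde px+\tilde Y/\tilde p .
\end{equation}
All three quadratic equations are separable there, so $p$ is unramified on $X$ above every finite value other than $0,1$.

\emph{Suppose that $Z$ is not constant.} It has even degree and is not a square, so it has at least two roots of odd multiplicity. Choose such a root $p_0\neq a_1$. Then $p_0\neq0$. Also $p_0\neq1$, since $\theta_{\bfb}=0$ would force $b_1=0$ and $a_1=1$. There is thus a point of $X$ with $p=p_0$ and $\theta=0$. By~\eqref{eq:Z}, $\theta$ vanishes there to odd order. It is enough to show that $N$ does not vanish there.

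If it did, then $\bfv=h(t)$ with $t=a_1+p_0\neq0$. Hence
\[
 \bfa=h(x_1,x_2,t),\qquad\bfb=h(x_3,x_4,t).
\]
The BCH bound gives $\{x_1,x_2,t\}=\{0,\alpha,\alpha^q\}$, say with $t=\alpha$. Let $E$ be the set of nonzero values of odd multiplicity in $(x_3,x_4,\alpha)$. Since $h(E)=\bfb\in F^3$, the BCH bound shows that $E$ is Frobenius-stable. If $\alpha\notin E$, then $\ell(\bfb)\leq1$. If $\alpha\in E$, then $\alpha^q\in E$ and $\ell(\bfu)\leq1$. Both are impossible. So $N^3/\theta^5$ has a pole of odd order.

\emph{Suppose that $Z$ is constant.} Then $\theta_{\bfb}=\theta_{\bfa}$, and $\theta$ has no zero on $X$. If $\bfb$ were conjugate, the two conjugate pairs would form a point of $X$ with $\bfv=0$. Hence $b_1=0$ and $Z=b_3^2\neq0$. From $\bfv=\bfb+h(B)$ we obtain
\[
 \theta=b_3+\tilde Y,\qquad N=b_5+\tilde p^2\tilde Y+\tilde Y^2/\tilde p .
\]
Over $\Fb((1/p))$, equation~\eqref{eq:Z} has a solution $\theta=b_3^2\pi^{-1}(1+O(p^{-4}))$. For this solution $Y=O(p^2)$ and $\tilde Y=b_3+O(p^{-2})$. Both quadratics~\eqref{eq:quadratics} then split, which embeds $\Fb(X)$ in $\Fb((1/p))$. There $N=b_3p^2+O(1)$, and
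\[
 N^3/\theta^5=b_3^{-7}\bigl(p^{16}+p^{15}+O(p^{14})\bigr).
\]
The reduced pole order is $15$, so the class is nontrivial.
\end{proof}

\end{document}
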